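# One estimator for the time-varying Aalen model, the Cox model and every Lipschitz link

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the intensity of a counting process in the dynamic models $h(\lambda(t))=X(t)\beta(t)$, with $p$ coefficients of bounded variation. The identity link gives the Aalen model and the logarithm gives the Cox model. We show that the link need not be chosen. Suppose that the covariates are bounded and that the intensity lies in a known bounded interval, which must exclude zero for the Cox model. We construct a randomized polynomial-time estimator that satisfies an oracle inequality with leading constant one simultaneously for all increasing Lipschitz links, each in its own divergence. No model is assumed to hold, and no eigenvalue condition is used. On a fixed $\ell_1$ plus total-variation ball, the remainder is $\min(n^{-1/2},p^{1/3}n^{-2/3})$ up to logarithms. This is the minimax rate over designs, even when a bi-Lipschitz link is known and correct. The estimator runs forward in time and is fitted from $O(n)$ covariate vectors.

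**Keywords.** Dynamic regression; Unknown link; Total variation; Oracle inequalities; Omniprediction

## 1 Introduction

Registries and electronic health records follow many covariates over long periods, and the effects of these covariates change with time. Such data are usually analysed with time-varying versions of the additive model of Aalen 1980 or the multiplicative model of Cox 1972; see Martinussen and Scheike 2006.

Alaya, Allart, Guilloux, and Lemler 2018 treat both models in high dimension with a weighted total-variation penalty. They obtain two estimators and two oracle inequalities, in quadratic loss for the Aalen model and in Kullback divergence for the Cox model. Without a restricted eigenvalue condition, their remainders are of order $n^{-1/2}$ up to logarithms. Related results are in Gaïffas and Guilloux 2012 for constant additive effects, and in Honda and Härdle 2014 for varying Cox coefficients.

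Three questions remain. The first is which model to use, since each guarantee says little when only the other model fits, or when neither does. The second is the best rate available without conditions on the design. The third is whether that rate can be reached without reading every record of every individual.

The first question has traditionally been addressed by embedding both models in a Box–Cox family (Aranda-Ordaz 1983; Zeng, Yin, and Ibrahim 2005). An unrestricted link leads to a single-index model, whose likelihood is not concave. Moreover, under misspecification the quadratic and Kullback losses need not rank two fits in the same order.

We answer the three questions for bounded covariates and intensities. The contributions are the following.

- **Theoretical.** One estimator competes, with leading constant one, with the time-varying models of all Lipschitz links (Theorem 1). On a fixed total-variation ball its rate matches, up to logarithms, a lower bound for a known bi-Lipschitz link (Theorem 2).
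- **Computational.** The estimator takes polynomial time and needs no time grid. A simpler version keeps the slow rate for all links at a total cost of $O(n(p+\log^2n))$ (Proposition 1).

The closest work concerns binary or bounded responses. Predictors that are good for many losses were named omnipredictors by Gopalan et al. 2022. Their connection with links, through the three-point identity used below, is in Gopalan et al. 2023; see also Vovk 2008. For constant coefficients, Kakade et al. 2011 fit single-index models in polynomial time. Hu, Tian, and Yang 2025 obtain omniprediction error $n^{-1/2}$ for bi-Lipschitz links, and Okoroafor, Kleinberg, and Kim 2025 reach this order for large classes of losses. Faster rates are known for finitely many experts with their own mixable losses (Chernov and Vovk 2009) and for swap multicalibration against fixed linear functions (Luo, Senapati, and Sharan 2025). Musta and Patilea 2026 study streaming inference for hazards. We know of no earlier efficient method that is minimax for all these links with coefficients of bounded variation.

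The idea is that the expression $X(t)\beta(t)-h(\hat\lambda(t))$ is *linear* in the pair $(\beta,h)$. We run an auxiliary regression of the residuals of $\hat\lambda$ on such expressions, and we choose $\hat\lambda$ so that the fitted residual vanishes. Choosing a forecast in this way is the principle of defensive forecasting (Foster 1999; Vovk, Takemura, and Shafer 2005). The main work is to build an efficient auxiliary regression with the optimal rate for arbitrary designs.

Section 2 presents the framework and Section 3 the estimator. Section 4 states the guarantees and Section 5 the cost. The statistical results are proved in the Supplementary Material.

## 2 Framework and models

We observe a multivariate counting process $(N_1,\dots,N_n)$ on $[0,\tau]$, with predictable at-risk indicators $Y_i$ and predictable row vectors of covariates $X_i$. The intensity of $N_i$ is $Y_i(t)\lambda_i^\star(t)$.

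**Assumption 1.** *For a known $\underline\lambda\in[0,1)$, we have $X_i(t)\in[-1,1]^p$ and $\lambda^\star_i(t)\in[\underline\lambda,1]$ for all $i,t$.*

Any known upper bound on the intensity becomes 1 after a change of time unit. Individuals may be dependent, events may recur, and $\lambda^\star_i$ need not be a function of $X_i$. Constants $C$ depend only on $\tau$.

A **link** is a strictly increasing, 1-Lipschitz function $h:J\to[-1,1]$, defined on an interval $J\supset[\underline\lambda,1]$. The two unit bounds are a normalization, since multiplying $h$ and $\beta$ by a constant leaves the model unchanged. For $\beta:[0,\tau]\to\mathbb R^p$, let $\mathrm{TV}(\beta)$ be the sum of the total variations of its coordinates, and put
$$\|\beta\|_{\rm gTV}=|\beta(0)|_1+\mathrm{TV}(\beta).$$
The pair $(h,\beta)$ is **admissible** if $\|\beta\|_{\rm gTV}\le n$ and $X_i(t)\beta(t)\in h(J)$ whenever $Y_i(t)=1$. It then defines the candidate intensity $\lambda_{h,\beta}=h^{-1}(X\beta)$.

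Write $\langle w\rangle=\sum_i\int_0^\tau w_i(t)Y_i(t)\,dt$ and $\|w\|_n^2=\langle w^2\rangle/n$. Each link has its own divergence,
$$D_h(\lambda,\lambda')=\frac1n\big\langle d_h(\lambda,\lambda')\big\rangle,\qquad d_h(y,z)=\int_z^y\{h(v)-h(z)\}\,dv .$$
Up to normalization, the two classical cases are:

- the time-varying Aalen model, where $h(z)=z$, the candidate is $\lambda^{\rm A}_\beta=X\beta$, and $D_h(\lambda,\lambda')=\frac12\|\lambda-\lambda'\|_n^2$;
- the time-varying Cox model, where $h(z)=\log z$, the candidate is $\lambda^{\rm M}_\beta=e^{X\beta}$, and $D_h$ is the empirical Kullback divergence $K_n$.

These are the losses used by Alaya et al. 2018.

## 3 Estimation procedure

Let $T$ be the least power of two with $T\ge\max(2n,8n\tau)$, and put $\ell=\log(2pT)$. Let $\mathcal Z$ be the grid of $T$ equally spaced intensity values from $\underline\lambda$ to 1.

### Records

We use case-base sampling, as in Hanley and Miettinen 2009. Draw independent unit Poisson processes $\Pi_i$, independently of the data. A *record* is a jump of some $N_i$, labelled $y=1$, or a jump of some $\Pi_i$ while $Y_i=1$, labelled $y=0$. In chronological order, the $k$-th record has time $t_k$, label $y_k$ and current covariate vector $x_k$. Put $t_0=0$.

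### The estimator

From the first $k-1$ records, the auxiliary regression defined below supplies a function $F_k:[-1,1]^p\times\mathcal Z\to[-1,1]$. We set $F_k=0$ for $k>T$.

**Algorithm 1.** Suppose that exactly $k-1$ records precede time $t$. Define $\hat\lambda(t,x)$ and a law $\pi_{t,x}$ on $\mathcal Z$ as follows.

1. If $F_k(x,\underline\lambda)\le0$, put $\hat\lambda(t,x)=\underline\lambda$. Otherwise, if $F_k(x,1)\ge0$, put $\hat\lambda(t,x)=1$. In both cases $\pi_{t,x}$ is the point mass at $\hat\lambda(t,x)$.
2. In the remaining case, find by bisection adjacent grid points $z^-<z^+$ with $F_k(x,z^-)>0\ge F_k(x,z^+)$. Put $\hat\lambda(t,x)=z^-$. Let $\pi_{t,x}$ be the law on $\{z^-,z^+\}$ under which $F_k(x,\cdot)$ has mean zero.
3. At time $t_k$, draw $z_k\sim\pi_{t_k,x_k}$. Give the auxiliary regression the input $(x_k,z_k)$ and the response
$$r_k=y_k-(1-y_k)\hat\lambda(t_k,x_k)\in[-1,1].$$

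The estimator $\hat\lambda_i(t)=\hat\lambda(t,X_i(t))$ is predictable. By construction, $|z-\hat\lambda(t,x)|\le2/T$ on the support of $\pi_{t,x}$, and
$$\{\lambda-\hat\lambda(t,x)\}\int F_k(x,z)\,\pi_{t,x}(dz)\le0\qquad\text{for all }\lambda\in[\underline\lambda,1].\tag{1}$$

### The auxiliary regression

An *elementary forecaster* uses a vector of coarse features $\phi_k\in\mathbb R^d$ and a family of $G$ *atoms*. An atom $g$ has values $g_k$ and a rate $\eta_g>0$. Both $\phi_k$ and $g_k$ are functions of $(k,x_k,z_k)$.

Put $\nu=T^{-4}$ and $\Sigma_k=\nu I+\sum_{k'\le k}\phi_{k'}\phi_{k'}^\top$. For any sequence $w$, define its ridge prediction $w^\circ$ and its innovation $\tilde w$ by
$$w_k^\circ=\phi_k^\top\Sigma_{k-1}^{-1}\sum_{k'<k}\phi_{k'}w_{k'},\qquad c_k=(1+\phi_k^\top\Sigma_{k-1}^{-1}\phi_k)^{-1/2},\qquad\tilde w_k=c_k(w_k-w_k^\circ).$$
When $d=0$, we have $w_k^\circ=0$ and $c_k=1$.

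**Algorithm 2.** Start from $W_g=1/G$ for every atom. At step $k$:

1. Compute $b_k=\frac12\sum_gW_g\tanh(2\eta_g\tilde g_k)$.
2. Predict $f_k$, the truncation of $r_k^\circ+b_k/c_k$ to $[-1,1]$.
3. After receiving $r_k$, put $e_k=c_k(r_k-f_k)$ and multiply each $W_g$ by $1+\frac12e_k\tanh(2\eta_g\tilde g_k)$.

The weights follow the coin-betting approach of Orabona and Pál 2016. Passing to innovations is a sequential version of the projection argument of Dalalyan, Hebiri, and Lederer 2017. Treating coarse and fine scales by different methods follows Gaillard and Gerchinovitz 2015.

For $m\in\{1,2,4,\dots,T\}$, cut $\{1,\dots,T\}$ into $m$ equal consecutive blocks. For $0\le q\le\log_2T$, let $\mathcal D_q$ be the partition of $\mathcal Z$ into $2^q$ equal runs of consecutive points. The atoms are of two kinds.

- *Time atoms* are $g_k=\pm x_k^j\,\mathbf 1\{k\ge k',\ k\text{ in the block of }k'\}$, for $j\le p$ and $k'\le T$. Their rate is $\sqrt{m\ell/T}$.
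- *Link atoms* are $g_k=\pm\mathbf 1\{z_k\in D\}$, for all $q$ and $D\in\mathcal D_q$. Their rate is $\sqrt{2^q\ell/T}$.

Thus $G\le6pT$. Let $q_0\ge0$ be the least integer with $2^{q_0}\ge(T/\ell)^{1/3}$. Fix $s\in\{0,\dots,p\}$, the default being $s=p$. We use the following forecasters.

- The *slow forecaster* has $m=1$ and $d=0$.
- If $s\ge1$, there is one *fast forecaster* for each $m$ and each set $S$ of $s$ covariates. Its coarse features are $x_k^j\mathbf 1\{k\in B\}$, for $j\in S$ and each block $B$, together with $\mathbf 1\{z_k\in D\}$ for $D\in\mathcal D_{q_0}$.

The slow forecaster has prior weight $1/2$, or 1 if $s=0$. The others share the remaining weight equally. We average their predictions with weights proportional to the prior weight times $\exp\{-\frac18\sum_{k'<k}(r_{k'}-f_{k'})^2\}$. Finally, $F_k(x,z)$ is the value of this average when $(x_k,z_k)=(x,z)$.

## 4 Theoretical guarantees

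Put $\delta_n=\log(2pn)/n$ and
$$\Delta_n(\beta)=\min\Big\{(1+\|\beta\|_{\rm gTV})\,\delta_n^{1/2},\ \ s\delta_n+\big(1+s^{1/3}\mathrm{TV}(\beta)^{2/3}\big)\delta_n^{2/3}\Big\}.\tag{2}$$
The second entry is included only if $s\ge1$ and $\beta$ has at most $s$ nonzero coordinate functions. For the default $s=p$, it is always included.

**Theorem 1.** *Let Assumption 1 hold and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all links $h$ and all admissible pairs $(h,\beta)$,*
$$D_h(\lambda^\star,\hat\lambda)\le D_h(\lambda^\star,\lambda_{h,\beta})+C\,R_n(\beta),\qquad R_n(\beta)=\Delta_n(\beta)+\frac{\log(2/\alpha)}n .$$

The estimator depends neither on the link nor on the size of $\beta$. The link, and hence the loss, may even be chosen after seeing the data.

**Corollary 1.** *Let Assumption 1 hold with $\underline\lambda>0$, and let $M\ge\max\{1,\log(1/\underline\lambda)\}$. Let $\mathcal B_M$ be the set of $\beta$ with $\|\beta\|_{\rm gTV}\le n$ and $|X_i(t)\beta(t)|\le M$ whenever $Y_i(t)=1$. On the event of Theorem 1,*
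$$\|\lambda^\star-\hat\lambda\|_n^2\le\inf_{\beta\in\mathcal B_M}\big\{\|\lambda^\star-\lambda_\beta^{\rm A}\|_n^2+CM\,R_n(\beta)\big\},$$
$$K_n(\lambda^\star,\hat\lambda)\le\inf_{\beta\in\mathcal B_M}\big\{K_n(\lambda^\star,\lambda_\beta^{\rm M})+Ce^M R_n(\beta)\big\}.$$

When some link is correct, the estimator finds the intensity without knowing that link. For survival data, it also does so for a new individual.

**Corollary 2.** *Let Assumption 1 hold. Suppose that $\lambda^\star=\lambda_{h,\beta^\star}$ for a deterministic admissible pair, where $h$ has slope at least $\kappa>0$ on $[\underline\lambda,1]$.*

*(i) With probability at least $1-\alpha$, we have $\|\hat\lambda-\lambda^\star\|_n^2\le CR_n(\beta^\star)/\kappa$.*

*(ii) Suppose also that individuals are i.i.d. and that $Y_i$ vanishes after the first event. Put $P_t(dx)=\mathbb P(Y_1(t)=1,X_1(t)\in dx)$. Run Algorithm 1 with individual $i$ censored just after the first jump of $\Pi_i$. With probability at least $1-\alpha-\exp(-ne^{-2\tau}/8)$,*
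$$\int_0^\tau\!\!\int\big\{\hat\lambda(t,x)-h^{-1}(x\beta^\star(t))\big\}^2P_t(dx)\,dt\le CR_n(\beta^\star)/\kappa .$$

For $s=p$ and bounded $\|\beta\|_{\rm gTV}$, the remainder (2) is at most of order
$$\min\big(\delta_n^{1/2},\,p^{1/3}\delta_n^{2/3}\big).$$
Indeed, $p\delta_n\le p^{1/3}\delta_n^{2/3}$ when $p\le\delta_n^{-1/2}$. The next result shows that this is optimal up to logarithms.

**Theorem 2.** *Let $n\ge4$ and $p\ge2$. Fix a link $h$ with slope at least $\kappa>0$ on $[\underline\lambda,1]$. There is a deterministic design with $Y_i\equiv1$ for which every $J$-valued estimator $\check\lambda$ satisfies*
$$\sup_\beta\ \mathbb E_\beta D_h(\lambda_{h,\beta},\check\lambda)\ge c\,\min\big(n^{-1/2},\,p^{1/3}n^{-2/3}\big).$$
*The supremum is over the $\beta$ with $\|\beta\|_{\rm gTV}\le2$ for which $\lambda_{h,\beta}$ satisfies Assumption 1. The constant $c>0$ depends only on $\kappa,\underline\lambda,\tau$.*

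On this ball, not knowing the link therefore costs at most logarithmic factors. The exponent $1/2$ of Alaya et al. 2018 is optimal for $p\gtrsim\sqrt n$, and can be improved below that dimension. For constant coefficients, our remainder is at most $p\delta_n+\delta_n^{2/3}$, whose second term has the familiar exponent of monotone regression.

Theorem 1 rests on a deterministic bound.

**Theorem 3.** *Let $(x_k,z_k,r_k)_{k\le T'}$ be any sequence in $[-1,1]^p\times\mathcal Z\times[-1,1]$, and let $t_1\le\dots\le t_{T'}$ lie in $[0,\tau]$. Let $\|\beta\|_{\rm gTV}\le n$, let $h:\mathcal Z\to[-1,1]$ be 1-Lipschitz, and put $u_k=x_k\beta(t_k)-h(z_k)$. Then, with $C_0$ depending only on $\tau$,*
$$\sum_k\{r_k-F_k(x_k,z_k)\}^2-\sum_k(r_k-u_k)^2\le C_0\,n\Delta_n(\beta)+(T'-T)_+ .$$

With $h=0$, this is a dynamic regret bound for linear regression. The exponent of the horizon is due to Baby and Wang 2021. Their dimension factor for exp-concave losses is $p^{3.5}$, and Zhang, Zhao, and Sugiyama 2025 obtain $p$ under a Euclidean normalization. Baby and Wang 2022 obtain $p^{1/3}$ for strongly convex losses. Here $p^{1/3}$ is reached although each loss has a Hessian of rank at most one.

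These results have limits. The procedure estimates the intensity and does not select covariates. Unlike the slow inequalities of Alaya et al. 2018, it needs a known range for the intensity. It also does not recover their remainder of order $1/n$, up to logarithms, under restricted eigenvalue conditions.

## 5 Implementation

We count arithmetic operations, and an evaluation of an elementary function counts as one operation.

**Proposition 1.** *The algorithm updates its state at most $T=O(n)$ times and reads one covariate vector per update. An update, or an evaluation of $\hat\lambda(t,x)$ from the current state, costs $\binom ps\,\mathrm{poly}(n,p)$. This is polynomial for $s=p$. For $s=0$, the cost is $O(p+\log^2n)$.*

*Proof.* There are at most $1+\binom ps(1+\log_2T)$ elementary forecasters. Each has at most $(p+1)T$ coarse features and $6pT$ atoms. Bisection requires $O(\log T)$ evaluations of each forecaster.

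For $s=0$ we have $\tilde g=g$. Time atoms with the same covariate and sign that have already started are all multiplied by the same factor. It suffices to store their $2p$ total weights, adding $1/G$ to each when a new atom starts. Their contribution to $b_k$ does not depend on $z$, and only $O(\log T)$ link atoms are nonzero at a given $z$. ∎

The cost does not depend on how often the covariates were recorded. We have not optimized constants or run numerical experiments.

## Supplementary Material

### S1 Proof of Theorem 3

**Lemma S1.** *Run Algorithm 2 for $T'$ steps with responses in $[-1,1]$. Let $\theta\in\mathbb R^d$ and $a=\sum_gv_gg$, with all $v_g\ge0$. Then*
$$\sum_k(r_k-f_k)^2-\sum_k(r_k-\theta^\top\phi_k-a_k)^2\le\nu|\theta|^2+4\log\det(\Sigma_{T'}/\nu)+2+2A,$$
*where, with $|g|^2=\sum_kg_k^2$ and $0\log0=0$,*
$$A=\sum_gv_g\Big\{2\eta_g|g|^2+\frac1{\eta_g}\log\frac{Gv_g}{\eta_g}\Big\}.$$

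*Proof.* We first recall the ridge identity (Zhdanov and Kalnishkan 2013). For every sequence $w$,
$$\sum_k\tilde w_k^2=\min_\theta\Big\{\sum_k(w_k-\theta^\top\phi_k)^2+\nu|\theta|^2\Big\}.\tag{3}$$
Indeed, the $k$-th observation raises the minimum by
$$\min_\xi\big\{\xi^\top\Sigma_{k-1}\xi+(w_k-w_k^\circ-\xi^\top\phi_k)^2\big\}=\tilde w_k^2 .$$
Thus the linear map $w\mapsto\tilde w$ is a contraction. The matrix determinant lemma also gives $\prod_kc_k^{-2}=\det(\Sigma_{T'}/\nu)$.

For $|\xi|\le1$, convexity of the exponential gives
$$1+\xi\tanh y\ge e^{\xi y}/\cosh y\ge e^{\xi y-y^2/2}.$$
Since $|e_k|\le2$ and $|\tilde g|\le|g|$, the final weights satisfy
$$\sum_ke_k\tilde g_k\le2\eta_g|g|^2+\eta_g^{-1}\log(GW_g),\qquad\sum_gW_g=1+\sum_ke_kb_k .$$
Multiply the first inequality by $v_g$, and use $y\log(W_g/y)\le W_g$ with $y=v_g/\eta_g$. Summing over $g$ gives
$$\sum_ke_k(\tilde a_k-b_k)\le1+A.\tag{4}$$

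Put $b_k'=c_k(f_k-r_k^\circ)$, so that $e_k=\tilde r_k-b_k'$. The truncation in Algorithm 2 projects onto an interval containing $r_k$, so $e_k(b_k-b_k')\le0$. Consequently
$$e_k^2\le(\tilde r_k-\tilde a_k)^2+2e_k(\tilde a_k-b_k')\le(\tilde r_k-\tilde a_k)^2+2e_k(\tilde a_k-b_k).$$
Finally,
$$(r_k-f_k)^2\le e_k^2+4(1-c_k^2)\le e_k^2+4\log c_k^{-2}.$$
Sum over $k$, and apply (4) and identity (3) with $w=r-a$. ∎

*Proof of Theorem 3.* Each step $k>T$ contributes at most $r_k^2\le1$, so assume $T'\le T$. In the representations below, $v_g\le T$ and $\eta_g\ge T^{-1/2}$. Hence $\log(Gv_g/\eta_g)\le3\ell$.

*The link.* On each run of $\mathcal D_q$, let $h_q$ equal the value of $h$ at the left end. Put $h_{-1}=0$. The function $h_q-h_{q-1}$ is constant on these runs and bounded by $2^{1-q}$, and $h_{\log_2T}=h$. So each difference, or its negative, is represented by link atoms with
$$\sum v_g\le2,\qquad\sum v_g|g|^2\le2^{1-q}T.$$
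Level $q$ therefore contributes at most $C\sqrt{2^{-q}T\ell}$ to $A$.

*The coefficients.* In a block starting at $k_0$,
$$\beta(t_k)=\beta(t_{k_0})+\sum_{k_0<k'\le k}\{\beta(t_{k'})-\beta(t_{k'-1})\}.\tag{5}$$
Over all blocks, the increments are represented by time atoms of total mass at most $V=\mathrm{TV}(\beta)$. These atoms have $|g|^2\le T/m$. Each unit of mass therefore contributes at most $C\sqrt{T\ell/m}$ to $A$.

*The slow forecaster.* Represent all levels of $h$, and also the first term of (5), by atoms. The time atoms have mass at most $\|\beta\|_{\rm gTV}$. Lemma S1 bounds the regret by $C(1+\|\beta\|_{\rm gTV})\sqrt{T\ell}$.

*The fast forecasters.* Suppose that $S$ contains the support of $\beta$. Represent $-h_{q_0}$ and the first term of (5) by coarse features, and the rest by atoms. Then $|\theta|^2\le T^3+T$, so $\nu|\theta|^2\le1$. Also
$$\log\det(\Sigma_{T'}/\nu)\le d\log\{1+(p+1)T^5\}\le5(sm+2^{q_0})\ell .$$
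The regret is therefore at most
$$C\Big\{sm\ell+V\sqrt{T\ell/m}+2^{q_0}\ell+\sqrt{2^{-q_0}T\ell}\Big\}.$$
Put $m^*=(V/s)^{2/3}(T/\ell)^{1/3}\le T$. Take the least available $m\ge m^*$, so that $m\le1+2m^*$. The bound becomes
$$C\big\{s\ell+(1+s^{1/3}V^{2/3})T^{1/3}\ell^{2/3}\big\}.$$

*Aggregation.* For $|r|\le1$, the function $f\mapsto e^{-(r-f)^2/8}$ is concave on $[-1,1]$. By Jensen's inequality and telescoping, the loss of the weighted average exceeds that of a forecaster of prior weight $w$ by at most $8\log(1/w)$ (Cesa-Bianchi and Lugosi 2006, Section 3.3). This is at most $8\log2$ for the slow forecaster and $Cs\ell$ for a fast one. Since $T\asymp n$ and $\ell\asymp\log(2pn)$, the theorem follows. ∎

### S2 Proof of Theorem 1

We apply Theorem 3 three times: once to the algorithm, and twice to obtain concentration that is uniform in $(h,\beta)$. Deriving martingale bounds from regret bounds is an idea of Rakhlin and Sridharan 2017.

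**Step 1: the record process and a second sample.** Enlarge the filtration by the auxiliary randomness, revealed as it is used. Let $\mu$ be the point measure of the records $(t,i,y,z)$. Both $x=X_i(t)$ and $r=y-(1-y)\hat\lambda_i(t)$ are predictable functions of a record. The compensator $\bar\mu$ is given by
$$\bar\mu(\Gamma)=\sum_i\int_0^\tau Y_i(t)\int\big\{\lambda_i^\star(t)\Gamma(t,i,1,z)+\Gamma(t,i,0,z)\big\}\,\pi_{t,X_i(t)}(dz)\,dt.\tag{6}$$
Its total mass is at most $2n\tau$.

For each pair $(i,y)$, take a new independent unit Poisson process with independent uniform marks. Use the marks to retain a point at time $t$ with probability $Y_i(t)\lambda_i^\star(t)$ if $y=1$, or $Y_i(t)$ if $y=0$, and to draw $z\sim\pi_{t,X_i(t)}$. Call the resulting point measure $\mu'$. It has no influence on $\hat\lambda$.

In the joint filtration, $\mu$ and $\mu'$ have no common times, and both have compensator $\bar\mu$. Moreover $\mathbb E'\mu'=\bar\mu$, where $\mathbb E'$ integrates over the new variables only. Merge the two samples chronologically, with sign $\sigma=-1$ on $\mu$ and $\sigma=1$ on $\mu'$.

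We use the exponential supermartingale inequality (Brémaud 1981, Chapter VIII). For a marked point process $\varpi$ with absolutely continuous compensator $\bar\varpi$, and bounded predictable $\Gamma$,
$$\mathbb E\exp\{\varpi(\Gamma)-\bar\varpi(e^\Gamma-1)\}\le1.\tag{7}$$
Let $T'$ be the size of the merged sample and put $Z_0=(T'-T)_+$. Taking $\Gamma=1$ gives
$$\mathbb Ee^{Z_0}\le1+e^{4(e-1)n\tau-T}\le2.$$

In Steps 2 to 4, $u=x\beta(t)-h(z)$ is any function as in Theorem 3 such that $|u|\le1/2$ for all individuals at risk and all $z\in\mathcal Z$. Put $R=C_0n\Delta_n(\beta)$. None of the variables $Z_j$ will depend on $u$.

**Step 2: the linear term.** Let $f$ denote the predictions $F_k(x,z)$ of the actual run, and put $Z_1=\mu(2fr-f^2)$. Theorem 3 gives
$$\mu(2ur-u^2)\le R+Z_0+Z_1.\tag{8}$$
For $\Gamma=(2fr-f^2)/9$ we have $|\Gamma|\le|f|/3$, so
$$e^\Gamma-1\le\Gamma+\Gamma^2\le2fr/9.$$
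By (1) and (6), $\bar\mu(fr)\le0$. Hence (7) gives $\mathbb Ee^{Z_1/9}\le1$.

Next run a fresh auxiliary regression on the merged sample, with responses $\sigma r$. Let $f'$ be its predictions and put $Z_2=\sum(2f'\sigma r-f'^2)$. Theorem 3 gives
$$\mu'(2ur-u^2)-\mu(2ur+u^2)\le R+Z_0+Z_2.\tag{9}$$
The prediction $f'$ does not use the current sign, so the compensator of $\sum f'\sigma r$ is zero. The preceding calculation gives $\mathbb Ee^{Z_2/9}\le1$.

**Step 3: the quadratic term.** Run a third auxiliary regression on the merged inputs, with artificial responses $\xi_k\in\{-1,1\}$. Let $\chi_k$ be its prediction truncated to $[-1/2,1/2]$. For a fixed merged sample, $\chi_k$ is a function of $\xi_1,\dots,\xi_{k-1}$.

Let $\mathsf P$ be the law of the responses under which $\xi_k$ has conditional mean $\chi_k$. Define
$$\Psi=\tfrac12\mu(\chi^2)-\tfrac32\mu'(\chi^2),\qquad Z_3=\log\mathbb E_{\mathsf P}e^\Psi .$$
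Responses with law $\mathsf P$ can be generated at the record times from further independent uniform variables, which makes $\chi$ predictable. For $0\le w\le1$,
$$e^{w/2}+e^{-3w/2}-2=2(e^{-w/2}\cosh w-1)\le0 .$$
Thus (7) gives $\mathbb Ee^{Z_3}\le1$.

Now fix the merged sample. Let $\mathsf Q$ make the $\xi_k$ independent with means $u_k$. Take the $\mathsf Q$-expectation in Theorem 3. Since $|u_k|\le1/2$, truncation only brings a prediction closer to $u_k$, and so
$$\mathbb E_{\mathsf Q}\sum_k(\chi_k-u_k)^2\le R+Z_0 .$$
The chain rule, with the chi-square bound on each conditional divergence, gives
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le\mathbb E_{\mathsf Q}\sum_k\frac{(u_k-\chi_k)^2}{1-\chi_k^2}\le\frac43(R+Z_0).$$
The inequality $(a+b)^2\le2a^2+2b^2$ gives
$$\Psi\ge\tfrac14\mu(u^2)-3\mu'(u^2)-3\sum_k(\chi_k-u_k)^2 .$$
Combining these bounds with $\mathbb E_{\mathsf Q}\Psi\le\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)+Z_3$, we obtain
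$$\mu(u^2)\le12\mu'(u^2)+18(R+Z_0)+4Z_3.\tag{10}$$

**Step 4: a uniform inequality.** Add (8) and (9), and use (10). This gives
$$2\mu'(ur)\le25\mu'(u^2)+38R+Z,\qquad Z=38Z_0+Z_1+Z_2+8Z_3 .$$
The variable $Z/64$ is a convex combination of $Z_0$, $Z_1/9$, $Z_2/9$ and $Z_3$. Hence $\mathbb Ee^{Z/64}\le2$. By the inequalities of Jensen and Markov, $\mathbb E'Z\le64\log(2/\alpha)$ with probability at least $1-\alpha$.

Fix an outcome of the data and the algorithm in this event. The last display holds pathwise for every $u$, so we may apply $\mathbb E'$. For all $u$ under consideration,
$$2\bar\mu(ur)\le25\bar\mu(u^2)+38R+64\log(2/\alpha).\tag{11}$$

**Step 5: the divergences.** Let $(h,\beta)$ be admissible, and put $w=X\beta-h(\hat\lambda)=h(\lambda_{h,\beta})-h(\hat\lambda)$. The definition of $d_h$ gives the three-point identity
$$d_h(\lambda^\star,\hat\lambda)-d_h(\lambda^\star,\lambda_{h,\beta})=w(\lambda^\star-\hat\lambda)-d_h(\hat\lambda,\lambda_{h,\beta}).$$
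Since $0\le h'\le1$ almost everywhere,
$$d_h(y,z)\ge\int_z^y\{h(v)-h(z)\}h'(v)\,dv=\tfrac12\{h(y)-h(z)\}^2.\tag{12}$$
It follows that
$$n\{D_h(\lambda^\star,\hat\lambda)-D_h(\lambda^\star,\lambda_{h,\beta})\}\le\langle w(\lambda^\star-\hat\lambda)\rangle-\tfrac12\langle w^2\rangle.\tag{13}$$

Apply (11) to $u=\gamma\{x\beta(t)-h(z)\}$ with $\gamma=1/100$. This is allowed because $|u|\le2\gamma$ for individuals at risk, and $\Delta_n(\gamma\beta)\le\Delta_n(\beta)$. We have $|u/\gamma-w|\le2/T$, $\bar\mu$-almost everywhere, and $\bar\mu$ has mass at most $T/4$. So (6) gives
$$\bar\mu(ur)\ge\gamma\langle w(\lambda^\star-\hat\lambda)\rangle-\gamma,\qquad\bar\mu(u^2)\le4\gamma^2\langle w^2\rangle+\gamma^2 .$$
Substitute these in (11) and divide by $2\gamma$. The right side of (13) is then at most $C\{n\Delta_n(\beta)+\log(2/\alpha)\}$. ∎

### S3 Proofs of the corollaries

*Corollary 1.* Apply Theorem 1 to $h(z)=z/M$ on $[-M,M]$, with coefficient $\beta/M$. Apply it again to $h(z)=e^{-M}\log z$ on $[e^{-M},e^M]$, with coefficient $e^{-M}\beta$. Multiply the two inequalities by $2M$ and $e^M$, respectively. ∎

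*Corollary 2.* Part (i) follows from $d_h(y,z)\ge\kappa(y-z)^2/2$ on $[\underline\lambda,1]$.

For (ii), each individual now yields at most one record $(t,x,y)$. These records are independent. Their sub-probability law is $e^{-t}\lambda^\star(t,x)P_t(dx)\,dt$ for $y=1$ and $e^{-t}P_t(dx)\,dt$ for $y=0$.

Let $H(t)$ be the probability that an individual has no record before $t$. Then $H(t)\ge e^{-t}P_t(\mathbb R^p)$. Therefore $-H'\le2H$, and $H(t)\ge e^{-2t}$.

Work in the filtration generated by the records and their draws $z$ alone. If $k(t)$ records precede $t$, the compensator has the form (6), with the measure $\sum_iY_i(t)\delta_{X_i(t)}$ replaced by $\rho(t)P_t$, where
$$\rho(t)=\{n-k(t)\}\,e^{-t}/H(t).$$
This measure is predictable, has mass at most $n$, and is dominated by $ne^\tau P_t$. The second sample of Step 1 can therefore again be built by thinning.

Section S2 uses nothing else about the records. Its conclusion thus holds with $\langle w\rangle=\iint w\,\rho(t)P_t(dx)\,dt$. By Chernoff's bound, at least $ne^{-2\tau}/2$ individuals yield no record, except with probability at most $\exp(-ne^{-2\tau}/8)$. On that event $\rho(t)\ge ne^{-3\tau}/2$ for all $t$, and (ii) follows as (i) did. ∎

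### S4 Proof of Theorem 2

Put
$$q=\min\{p-1,\lfloor\sqrt n/2\rfloor\},\qquad m=\lceil(\sqrt n/q)^{2/3}\rceil,\qquad\varepsilon=c_0\sqrt{m/n},$$
where $c_0>0$ is small. Then $qm\varepsilon\le3c_0$.

Let $n'>n/2$ be the largest power of two not exceeding $n$. The covariates are constant in time, and the first is an intercept. For $i\le n'$, covariates $2,\dots,q+1$ are distinct nonconstant columns of the Sylvester–Hadamard matrix of order $n'$. All other entries are zero.

Cut $[0,\tau]$ into $m$ equal intervals $I_k$, and put $z_0=(1+\underline\lambda)/2$. For $\omega\in\{-1,1\}^{q\times m}$, set
$$\beta_1^\omega=h(z_0),\qquad\beta^\omega_{j+1}=\varepsilon\omega_{jk}\ \text{ on }I_k,$$
and let the other coordinates vanish. Then $\|\beta^\omega\|_{\rm gTV}\le1+6c_0$ and $|X\beta^\omega-h(z_0)|\le3c_0$.

Choose $c_0\le\kappa(1-\underline\lambda)/12$. The norm is then at most 2, and all intensities lie within $(1-\underline\lambda)/4$ of $z_0$. They satisfy Assumption 1 and are at least $1/4$.

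The $N_i$ are independent Poisson processes. If two sign arrays differ in one entry, the Kullback divergence between their laws is at most
$$\sum_i\int\frac{(\lambda_i-\lambda_i')^2}{\lambda_i'}\,dt\le4n\,\frac\tau m\Big(\frac{2\varepsilon}\kappa\Big)^2=\frac{16\tau c_0^2}{\kappa^2}.$$
Decrease $c_0$ so that this is at most $1/2$. By Pinsker's inequality, under the uniform prior any estimator of a given sign errs with probability at least $1/4$.

The functions $X^{j+1}\mathbf 1_{I_k}$ are orthogonal for $\|\cdot\|_n$, with squared norms at least $\tau/(2m)$. Let $\check\beta_{jk}$ be the projection coefficients of $h(\check\lambda)$ on them. By (12) and Bessel's inequality,
$$D_h(\lambda_{h,\beta^\omega},\check\lambda)\ge\frac\tau{4m}\sum_{j,k}(\check\beta_{jk}-\varepsilon\omega_{jk})^2 .$$
Each wrong sign contributes at least $\varepsilon^2$ to the sum. The average risk is therefore at least
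$$\frac{\tau q\varepsilon^2}{16}\ge\frac{\tau c_0^2}{16}\,q^{1/3}n^{-2/3}.$$
Since $q\ge\min(p,\sqrt n)/4$, the theorem follows. ∎
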